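# Exact Overflow Asymptotics for Shortest Remaining Processing Time Queues with a Nondegenerate Critical Job Size, with Applications to Heavy Traffic

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study large queue lengths in a stable GI/GI/1 shortest remaining processing time (SRPT) queue with a continuous processing time distribution $F$. Let $\gamma(x)$ be the Lundberg exponent of the queue with processing times truncated at $x$. Suppose that $x\gamma(x)$ has a unique, nondegenerate minimum $\theta_*$, attained at a point near which $F$ is $C^2$ and less than one. We prove that the queue length $Q_*$ found by a stationary arrival satisfies $\mathbb P(Q_*>n)\sim Cn^{\beta-1}e^{-\theta_*n}$. The exponent $\beta$ is explicit, depends on the load, and is always larger than one. Under the same condition, we obtain exact asymptotics for the time to buffer overflow and for the running maximum. The condition holds at every load for Poisson arrivals and smooth distributions with nondecreasing generalized failure rate.

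We also find the Laplace transform and the exact tail of the stationary heavy traffic limit studied by Jin, Pena and Puha (2025). For tail index $p+1>2$, its exponent is $\sqrt{(p+1)/(p-1)}$. For smooth regularly varying tails and interarrival times with four moments, we prove an interchange of limits at arrival epochs. After an explicit adjustment of the two exponents, its relative error vanishes uniformly over the whole tail.

**Keywords:** Shortest Remaining Processing Time Queue, Exact Tail Asymptotics, Buffer Overflow, Extreme Values, Interchange of Limits, Coupled Brownian Motions.

## 1 Introduction

Let $v$ and $u$ be independent positive random variables with $\mathbb E[v]<\mathbb E[u]=1/\lambda<\infty$ and $\mathbb P(v>u)>0$. Suppose that the distribution function $F$ of $v$ is continuous, and put $\bar F=1-F$. For $x>0$, let

$$\gamma(x):=\sup\big\{\gamma\ge0:\mathbb E\big[e^{\gamma(v\wedge x-u)}\big]\le1\big\}\in(0,\infty],\qquad \theta(x):=x\gamma(x).\tag{1.1}$$

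We regard $v$ and $u$ as the processing time and the interarrival time of a single server queue operating under the shortest remaining processing time (SRPT) discipline. We show that the behavior of $\theta(\cdot)$ at its minimum determines, up to a constant factor, the probability that this queue is very long.

SRPT minimizes the number of jobs present at all times and on every sample path [22, 24]. Its overflow probabilities and overflow times are therefore the best that any discipline can achieve. The stationary queue length has been described by transforms for Poisson arrivals [21] and for Markovian arrivals [18]. Large deviations of the sojourn time are treated in [16], the mean in heavy traffic in [14], and scaling limits in [4, 9, 12].

Our starting point is the work of Jin, Pena and Puha [13]. They identify the stationary queue length $\widetilde Z_*$ of the heavy tailed scaling limit of [4] as an integral of maxima of coupled Brownian motions. They compute two moments and conclude that $\widetilde Z_*$ is not exponentially distributed. They leave open both its distribution and whether it is the limit of the stationary queue lengths. We show that this departure from the exponential law extends to the far tail and is already present at fixed load, even in the M/M/1 queue.

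Suppose that $\theta(\cdot)$ has a unique minimizer $x_*$, which we call the *critical job size*. Suppose also that $\bar F(x_*)>0$, that $F$ is $C^2$ near $x_*$, and that $\theta''(x_*)>0$. Set $\theta_*=\theta(x_*)$. Our first main result, Theorem 3.1, states that the number $Q_*$ of jobs found by a stationary arrival satisfies

$$\mathbb P(Q_*>n)\sim Cn^{\beta-1}e^{-\theta_*n},\qquad \beta:=\left(\frac{\theta_*F'(x_*)}{x_*\bar F(x_*)\,\theta''(x_*)}\right)^{1/2}>1.\tag{1.2}$$

No moment of $v$ beyond the first is needed. For the M/M/1 queue at load $1/2$, the tail is $Cn^{\sqrt3-1}e^{-2n}$.

Under the same assumptions, Theorem 3.3 gives the exact asymptotics of the time needed to overflow a buffer of size $n$. It implies that the largest queue length up to time $t$ is $\theta_*^{-1}(\log t+(\beta-1)\log\log t)$ plus a tight term. Neither the power of $n$ nor the iterated logarithm appears in the classical theory for light tailed first come first served queues [11, 20]. For the foreground-background discipline, exponential bounds on the maximum queue length are given in [15].

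Theorem 4.1 gives the law of $\widetilde Z_*$ and shows that its tail also has the form (1.2). Theorem 4.3 assumes a smooth regularly varying $\bar F$ and four moments for the interarrival times. It proves the interchange of limits suggested in [13, Remark 4.5], at arrival epochs, in a form that covers all queue lengths at once. It also identifies the constant $C$ in heavy traffic. At fixed load we prove that the multiplicative constants exist, but we do not evaluate them in closed form.

The proofs begin by cutting the past into Poisson clusters, indexed by a threshold job size. This tool adapts the cycle method of Spitzer [25] and Brunk [6]. Related decompositions are given in [1] for concave majorants and in [7] for ordered Lévy processes. The exponential rate follows readily from the decomposition, and the main work concerns the power of $n$.

Clusters with about $h$ jobs turn out to have intensity close to $\beta h^{-1}e^{-\theta_*h}$. Many clusters therefore share in an overflow, much as the cycles of a weighted permutation share its length [2]. SRPT merges partially served jobs from different clusters, and an error of one job per cluster would be enough to change $\beta$. We control these errors with a family of monotone maps that commute with integer translations.

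Section 2 describes the model and verifies our assumption for a large class of queues. Section 3 states the results at fixed load, and Section 4 states those for heavy traffic. The remaining proofs are in Section 5.

### 1.1 Notation

We write $\lfloor t\rfloor$ and $\{t\}$ for the integer and fractional parts of $t$, and $\phi$ and $\Phi$ for the standard normal density and distribution function. For a finite measure $\zeta$ on $\mathbb R_+$, let $\langle g,\zeta\rangle=\int g\,d\zeta$. Finite measures carry the weak topology. The measure $\delta_x^+$ is a unit atom at $x$ if $x>0$ and is zero otherwise. We write $a\sim b$ if $a/b\to1$, $a\asymp b$ if $a/b$ is bounded away from zero and infinity, and $\Rightarrow$ for convergence in distribution.

Where it is defined, $\ell(x):=xF'(x)/\bar F(x)$ is the *generalized failure rate*. The *size* of a job is its remaining processing time.

## 2 The SRPT Queue and Its Critical Job Size

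Let $(v_i,u_i)$, $i\ge1$, be independent copies of $(v,u)$, and put $U_k=u_1+\dots+u_k$. Job $i$ arrives at time $U_{i-1}$ with size $v_i$. The server works at rate one on a job of smallest size, with preemption.

Let $\mathcal Q_k$ be the measure with a unit atom at the size of each job that job $k+1$ finds on arrival, and let $Q_k=\langle1,\mathcal Q_k\rangle$. The Markov chain $(\mathcal Q_k)$ regenerates at the zero measure, and its cycles have finite mean. We let $\mathcal Q_*$ have its unique stationary distribution and put $Q_*=\langle1,\mathcal Q_*\rangle$. For Poisson arrivals this is also the time stationary distribution.

By *optimality* we mean the following result of [22, 24]. For any fixed arrival times and processing times, and at any time, no preemptive schedule, idling or not, has fewer jobs present than SRPT.

When $\gamma(x)$ is finite, it is the positive root of

$$\mathbb E[e^{-\gamma u}]\Big(1+\gamma\int_0^xe^{\gamma z}\bar F(z)\,dz\Big)=1.\tag{2.1}$$

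This root is simple by convexity. Hence $\theta(\cdot)$ is $C^3$ near any point where it is finite and near which $F$ is $C^2$.

**Assumption 2.1.** The function $\theta(\cdot)$ attains its infimum $\theta_*$ at exactly one point $x_*\in(0,\infty)$. Moreover, $\bar F(x_*)>0$, $F$ is $C^2$ near $x_*$, and $\theta''(x_*)>0$.

The next result covers the exponential, gamma, Weibull, lognormal, uniform and Pareto distributions. Theorem 4.3 verifies the assumption for a class of queues with renewal arrivals.

**Proposition 2.2.** *Suppose that arrivals are Poisson, and that on the interval $\{0<F<1\}$ the function $F$ is $C^2$ and $\ell$ is nondecreasing. Then Assumption 2.1 holds for every $\lambda\in(0,1/\mathbb E[v])$.*

*Proof.* Let $\Lambda(s,x)=\int_0^xe^{sz/x}\bar F(z)\,dz$. Equation (2.1) becomes $\lambda\Lambda(\theta(x),x)=1$. For fixed $s$, $\Lambda(s,x)$ tends to $0$ as $x\to0$ and to $\mathbb E[v]<1/\lambda$ as $x\to\infty$. Thus the continuous function $\theta(\cdot)$ tends to infinity at both ends and attains its minimum. Each minimizer is a critical point of $\Lambda(\theta_*,\cdot)$.

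Where $\bar F(x)=0$, we have $\partial_x\Lambda(\theta_*,x)<0$. Elsewhere $\partial_x\Lambda(\theta_*,x)=\bar F(x)k(x)$, with

$$k(x)=e^{\theta_*}-\theta_*\int_0^1te^{\theta_*t}\frac{\bar F(xt)}{\bar F(x)}\,dt.$$

If $F(x)=0$, then $k(x)=(e^{\theta_*}-1)/\theta_*>0$. If $0<F(x)<1$, then

$$k'(x)=-\frac{\theta_*}x\int_0^1te^{\theta_*t}\frac{\bar F(xt)}{\bar F(x)}\big(\ell(x)-\ell(xt)\big)\,dt<0.$$

The inequality is strict because $\int_0^x\ell(z)\,dz/z=-\log\bar F(x)\in(0,\infty)$, so $\ell$ is not almost everywhere constant on $(0,x)$. The critical point is therefore unique and lies in $\{0<F<1\}$. At that point, $\theta''=-\partial_x^2\Lambda/\partial_s\Lambda>0$. ∎

## 3 Main Results

In this section $\beta$ is defined by (1.2).

### 3.1 The Stationary Queue Length

**Theorem 3.1.** *Suppose that Assumption 2.1 holds.*

*(i) We have $\beta>1$, and there is $C\in(0,\infty)$ such that $\mathbb P(Q_*>n)\sim Cn^{\beta-1}e^{-\theta_*n}$ as $n\to\infty$ through the integers.*

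*(ii) Conditionally on $Q_*>n$, the measure $\mathcal Q_*/n$ converges in probability to $\mathbb P(v\in\cdot\mid v>x_*)$.*

**Remark 3.2.** Consider the M/M/1 queue with $\mathbb E[v]=1$, and let $b(t)=t/(e^t-1)$. With $t=\theta(x)-x$, equation (2.1) gives $x=b(t)/\lambda$. The minimum occurs where $b'(t)=-\lambda$, and there $\theta''(x_*)=b''(t)/\lambda$. For $\lambda=1/2$ we find $t=0$, $x_*=\theta_*=2$ and $\theta''(x_*)=1/3$. Hence $\beta=\sqrt3$.

### 3.2 Overflow Times and Running Maxima

Start the queue with no initial jobs. Let $T_n$ be the first time at which more than $n$ jobs are present. Let $Q^{\max}(t)$ be the largest number present during $[0,t]$.

**Theorem 3.3.** *Suppose that Assumption 2.1 holds. There is $\eta\in(0,1]$ such that the following hold with $C_1=\lambda\eta Ce^{\theta_*}$.*

*(i) As $n\to\infty$, $\mathbb E[T_n]\sim C_1^{-1}n^{1-\beta}e^{\theta_*n}$, and $T_n/\mathbb E[T_n]$ converges in distribution to an exponential random variable with mean one.*

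*(ii) As $t\to\infty$,*
$$\sup_{n\ge1}\Big|\mathbb P(Q^{\max}(t)\le n)-\exp\big(-C_1t\,n^{\beta-1}e^{-\theta_*n}\big)\Big|\to0.$$
*In particular, $Q^{\max}(t)-\theta_*^{-1}(\log t+(\beta-1)\log\log t)$ is tight as $t\to\infty$.*

By optimality, no discipline overflows later than $T_n$ or needs a smaller buffer on $[0,t]$ than $Q^{\max}(t)$.

## 4 Application to Heavy Traffic with Heavy Tails

### 4.1 The Stationary Scaling Limit

Let $B$ be a standard Brownian motion, let $p>1$, and let $\kappa,\tilde\lambda,\tilde\sigma>0$. It is shown in [13] that the stationary queue length of the scaling limit of [4] is

$$\widetilde Z_*=\int_0^\infty\frac{\widetilde M_*(a)}{a^2}\,da,\qquad \widetilde M_*(a)=\sup_{t\ge0}\big(\tilde\sigma B_t-(\kappa+\tilde\lambda a^{-p})t\big),\tag{4.1}$$

and that $\mathbb E[\widetilde Z_*]<\infty$. Define

$$\tilde x=\Big(\frac{(p-1)\tilde\lambda}{(p+1)\kappa}\Big)^{1/p},\qquad \tilde\theta=\frac{2p\kappa\tilde x}{(p-1)\tilde\sigma^2},\qquad \tilde\beta=\sqrt{\frac{p+1}{p-1}}.$$

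Also put $t_p=(p-1)/(2p)$ and $k_p(t)=\big((t-t_p)/(1-t_p)\big)^{1+1/p}$ for $t>t_p$.

**Theorem 4.1.** *The law of $\widetilde Z_*$ is continuous and infinitely divisible. For $s<1$,*

$$\log\mathbb E\big[e^{s\tilde\theta\widetilde Z_*}\big]=L_p(s):=\int_{t_p}^\infty\Big(\frac1{\sqrt{t^2-sk_p(t)}}-\frac1t\Big)dt.\tag{4.2}$$

*The limit $A_p=\lim_{s\uparrow1}(1-s)^{\tilde\beta}e^{L_p(s)}$ exists in $(0,\infty)$, and*

$$\mathbb P(\widetilde Z_*>z)\sim\frac{A_p}{\Gamma(\tilde\beta)}(\tilde\theta z)^{\tilde\beta-1}e^{-\tilde\theta z}\qquad\text{as }z\to\infty.$$

**Remark 4.2.** Differentiating (4.2) recovers the mean in [13, Corollary 4.3]. It gives the variance stated there with $p^2+2p$ in place of $p^2+2p+2$. The difference comes from the term $\tilde\lambda a^{-p}/(p+1)$, whose sign is reversed during the calculation in [13, Section 5.4].

### 4.2 An Interchange of Limits over the Whole Tail

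Consider a sequence of queues indexed by $r\to\infty$ that satisfies the following conditions.

**(H1)** The continuous distribution $F$ does not depend on $r$. It has unbounded support and is $C^2$ on some half line $(z,\infty)$. As $x\to\infty$, $\ell(x)\to p+1>2$ and $x\ell'(x)$ stays bounded.

**(H2)** The interarrival times are distributed as $u^\circ/\rho^r$. Here $\mathbb E[u^\circ]=\mathbb E[v]=1/\tilde\lambda$, $\mathbb E[(u^\circ)^4]<\infty$, $\rho^r<1$ and $r(1-\rho^r)\to\kappa\in(0,\infty)$.

Pareto distributions with finite variance satisfy (H1). As in [4, 13], let $\tilde\sigma^2=\tilde\lambda(\operatorname{Var}v+\operatorname{Var}u^\circ)$, and let $c^r$ solve $\mathbb E[v;v>c^r]=1/r$. A superscript $r$ refers to the $r$th queue.

**Theorem 4.3.** *Suppose that (H1) and (H2) hold. Then Assumption 2.1 holds for all large $r$, and*

$$\frac{x_*^r}{c^r}\to\tilde x,\qquad \frac{r\theta_*^r}{c^r}\to\tilde\theta,\qquad \beta^r\to\tilde\beta,\qquad \frac{c^r}rQ_*^r\Rightarrow\widetilde Z_*.$$

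*Moreover,*

$$\lim_{r\to\infty}\ \sup_{n\ge0}\left|\frac{\mathbb P(Q_*^r>n)}{(1+\theta_*^rn)^{\beta^r-\tilde\beta}\ \mathbb P(\tilde\theta\widetilde Z_*>\theta_*^rn)}-1\right|=0.\tag{4.3}$$

The exponents $\theta_*^r$ and $\beta^r$ must appear in (4.3) because of Theorem 3.1. Letting $n\to\infty$ first shows that the constant in that theorem satisfies $C^r\sim A_p(\theta_*^r)^{\beta^r-1}/\Gamma(\tilde\beta)$.

## 5 Proofs

### 5.1 Clusters and Monotone Maps

A *word* $w$ is a finite sequence of pairs $(v_i,u_i)$ of positive numbers with distinct $v_i$. To *feed* $w$ to the queue is to add a job of size $v_i$ and then run SRPT for time $u_i$, for each $i$ in turn. Put

$$S_w(z)=\sum_i\big(v_i1_{\{v_i\le z\}}-u_i\big),\qquad z\in(0,\infty].$$

We write $w_k$ for the word formed by the first $k$ input pairs, and $S_k$ for $S_{w_k}$.

The *level* of $w$ is $x=\inf\{z:S_w(z)>0\}$. A finite level is the size of one job of $w$, called the *pivot*. In that case $y:=S_w(x)\in(0,x]$. We call the jobs with $v_i>x$ *large* and let $j$ be one plus their number. With $D=1-y/x\in[0,1)$, the *weight* of $w$ is

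$$H:=j-D=\frac1x\sum_i(v_i\wedge x-u_i)=\int_0^\infty\frac{S_w(z)^+}{z^2}\,dz.\tag{5.1}$$

Integrals of this form are used to count jobs in [4, 23]. None of these quantities depends on the order of $w$. A word of finite level, considered without its order, is a *cluster*.

For finite $x$, a nonempty word is an *$x$-block* if every nonempty prefix has $S(x)>0$ and every suffix has $S(x-)\le0$. Such a word has level $x$. An *$\infty$-block* is a word all of whose suffixes have $S(\infty)\le0$. By Lindley's recursion, an $\infty$-block leaves an empty queue empty.

**Lemma 5.1.** *Let $0\le c\le x<\infty$, and let $\zeta$ be a state supported in $(x,\infty)$. Feeding an $x$-block to $\zeta+\delta_c^+$ produces*
$$\zeta+\sum_{v_i>x}\delta_{v_i}^++\delta^+_{(c+y)\wedge x}+\delta^+_{c+y-x}.$$

*Proof.* By the prefix condition, the work in jobs of size at most $x$ never vanishes. Larger jobs therefore receive no service, and this work ends at $c+y\le2x$. It remains to show that at most one job is strictly smaller than $x$ at the end.

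Suppose not. The number of such jobs starts at zero or one, and it can pass from one to two only through an arrival. Consider the last such arrival, and let $c'$ be the size of the job smaller than $x$ that it finds. From then on at least two jobs are smaller than $x$, so the largest size among them never decreases. Their final work thus exceeds $c'$. But it equals $c'+S_{w'}(x-)\le c'$, where $w'$ is the suffix that begins with this arrival. This is a contradiction. ∎

Define a measure on clusters by

$$\Pi=\sum_{k\ge1}\frac1k\,\mathbb P\big(w_k\in\cdot\,,\ S_k(\infty)>0\big).$$

It is finite because $S_k(\infty)\to-\infty$ [25]. Let $\xi$ be a Poisson process with intensity $\Pi$. Its clusters have distinct levels almost surely.

**Lemma 5.2.** *Every cluster can be ordered as a block. Feeding the clusters of $\xi$, so ordered, to an empty queue in decreasing order of level produces a state distributed as $\mathcal Q_*$. Moreover, as processes in $z$,*

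$$\sum_{w\in\xi}S_w(z)^+\ \overset d=\ W(z):=\sup_{k\ge0}S_k(z).\tag{5.2}$$

*Proof.* For a given word, let $i(z)$ be the last index at which the partial sums defining $S_w(z)$ attain their minimum. Increasing $z$ adds a nondecreasing sequence to these partial sums, so $i(z)$ is nonincreasing. The first $i(\infty)$ pairs form an $\infty$-block, and each nonempty segment $(i(x),i(x-)]$ is an $x$-block.

Conversely, consider any concatenation of blocks with strictly decreasing levels. The part with levels above $z$ has $S(z)\le0$ on all suffixes, and the rest has $S(z)>0$ on all nonempty prefixes. The two parts thus meet at $i(z)$. So every word factors uniquely into blocks with strictly decreasing levels.

Fix $k$ pairs, a subset $J$ of them, and $x\in\{v_1,\dots,v_k,\infty\}$. Let $b_x(J)$ count the orderings of $J$ that are $x$-blocks. Let $c_x(J)$ count the permutations of $J$ all of whose cycles have level $x$. Set $b_x(\emptyset)=c_x(\emptyset)=1$, and use the convolution $(b*b')(J)=\sum_{J'\subseteq J}b(J')b'(J\setminus J')$.

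For finite $x$, the convolution of the $b_{x'}$ over $x'\le x$ counts orderings with $S(x)>0$ on every nonempty prefix. That of the $c_{x'}$ counts permutations with $S(x)>0$ on every cycle. These numbers agree by Spitzer's bijection [25], which reads the faces of the convex minorant of the partial sums as cycles. Ties are first removed by a small generic decrease of the increments. For $x=\infty$, both convolutions equal $|J|!$. A set function equal to one at $\emptyset$ is invertible under convolution, so induction on $x$ gives $b_x=c_x$. In particular, every cluster can be ordered as a block.

By exchangeability, the blocks of finite level in $w_k$, viewed as clusters, are distributed as the cycles of finite level of an independent uniform permutation of the $k$ pairs. The numbers of cycles of lengths $m=1,2,\dots$ have means at most $1/m$, and they converge jointly to independent Poisson variables with means $1/m$ [2]. Since $\Pi$ is finite, the collection of clusters converges to $\xi$ in total variation.

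After a block of level $x$ has been fed, at most one job is smaller than $x$. Lemma 5.1 therefore applies to each block in turn, and the final state depends only on the clusters. This proves the claim about $\mathcal Q_*$. Finally, the maximum of $S(z)$ over suffixes of $w_k$ is the sum of $S_w(z)^+$ over its blocks. Reversing time and letting $k\to\infty$ gives (5.2). ∎

We construct $\mathcal Q_*$ from $\xi$ from now on. For a set $I$ of levels, let $\xi(I)$ be the number of clusters with level in $I$ and let $H(I)$ be their total weight.

Let $\zeta^z$ be the state after all clusters of level at least $z$ have been fed, and put $N(z)=\langle1\wedge(\cdot/z),\zeta^z\rangle$. Then $\zeta^z$ consists of $\lfloor N(z)\rfloor$ jobs of size at least $z$ and, if $\{N(z)\}>0$, one job of size $z\{N(z)\}$. Set $N(0)=Q_*$.

As $z$ decreases through the level of a cluster, $N$ increases by the weight of that cluster, by Lemma 5.1. As $z$ decreases to $az$ without meeting a level, $N$ is transformed by

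$$\psi_a(t)=\lfloor t\rfloor+1\wedge(\{t\}/a)\quad(0<a\le1),\qquad \psi_0(t)=\lceil t\rceil.$$

Call a map $\chi:\mathbb R\to\mathbb R$ a *lift* if it is nondecreasing and $\chi(t+1)=\chi(t)+1$. Each $\psi_a$ is a lift, and $0\le\psi_a(t)-t\le1-a\le\log(1/a)$. Composing these maps, we find for $0\le z'<z$ that $N(z')=\Psi_{z',z}(N(z))$. Here $\Psi_{z',z}$ is a lift determined by the levels and weights of the clusters in $[z',z)$, and

$$\begin{aligned}
0&\le\Psi_{z',z}(t)-t-H([z',z))\le\min\big\{\log(z/z'),\,1+\xi([z',z))\big\},\\
0&\le N(z)-H([z,\infty))\le\xi([z,\infty)).
\end{aligned}\tag{5.3}$$

The bound $\log(z/z')$ does not depend on the number of clusters. This is what will preserve the exponent $\beta$.

For $I_\varepsilon=[x_*e^{-\varepsilon},x_*e^\varepsilon)$, it follows from (5.3) that

$$0\le Q_*-H((0,\infty))\le\xi(I_\varepsilon^c)+1+2\varepsilon.\tag{5.4}$$

### 5.2 The Intensity of Heavy Clusters

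Fix $x$ with $\bar F(x)>0$. Let $\tau_j$ be the index of the $j$th processing time that exceeds $x$, and put $\Sigma_j=-S_{\tau_j}(x)$. If $\gamma(x)<\infty$, let $\hat{\mathbb P}_x$ be the law under which the input pairs are independent and have density $e^{\gamma(x)(v\wedge x-u)}$ with respect to their original law. Under both laws, $(\Sigma_j)$ is a random walk.

**Lemma 5.3.** *For $j\ge1$ and $D\in[0,1)$,*

$$\Pi(dx,j,dD)=\frac{F(dx)}{\bar F(x)}\mathbb P\Big(\frac{\Sigma_j}x\in dD\Big)=\frac{F(dx)}{\bar F(x)}e^{-\theta(x)(j-D)}\,\hat{\mathbb P}_x\Big(\frac{\Sigma_j}x\in dD\Big),\tag{5.5}$$

*where the second form requires $\gamma(x)<\infty$. Given $(x,j,D)$, the large jobs are independent with law $\mathbb P(v\in\cdot\mid v>x)$.*

*Proof.* By symmetry, we may drop the factor $1/k$ in $\Pi$ if we require the last job to be the pivot. Given $v_k=x$, this happens exactly when $u_k-S_{k-1}(x)\in[0,x)$, and that quantity is then $xD$. Replace the condition $v_k=x$ by the event $v_k>x$, which has probability $\bar F(x)$. Then $k=\tau_j$ and $xD=\Sigma_j$. Summing over $k$ gives the first form and the last assertion. The likelihood ratio at $\tau_j$ is $e^{\gamma(x)(jx-\Sigma_j)}$, which gives the second form. ∎

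Let $X=v1_{\{v\le x\}}-u$ and $q=\hat{\mathbb P}_x(v>x)$. Let $xM$ and $\sigma^2$ be the mean and variance of $\Sigma_1$ under $\hat{\mathbb P}_x$. Wald's identity gives $\mu:=\hat{\mathbb E}_x[X]=-xqM$, and so $xq(1-M)=\hat{\mathbb E}_x[v\wedge x-u]>0$. A dot denotes differentiation with respect to $\log x$.

**Lemma 5.4.** *On an open interval where $F$ is $C^2$, $\bar F>0$ and $\gamma<\infty$,*

$$\dot\gamma=-\frac\gamma{1-M},\qquad \dot\theta=-\frac{\theta M}{1-M},\qquad \frac{\dot q}q=-\ell+\dot\theta-\dot\gamma\,\hat{\mathbb E}_x[u],\qquad \dot\mu=xq\ell+\dot\gamma\,\hat{\mathbb E}_x[X^2]-\dot\theta q\,\hat{\mathbb E}_x[u].\tag{5.6}$$

*At every critical point of $\theta(\cdot)$ in this interval, $M=0$, $q\sigma^2=\hat{\mathbb E}_x[X^2]$, and*

$$d:=\frac{x^2\theta''}\theta=-\dot M=\ell-\frac{\theta\sigma^2}{x^2}.\tag{5.7}$$

*Proof.* The exponent $\gamma(v\wedge x-u)=\gamma X+\theta1_{\{v>x\}}$ is continuous in $x$. For $x\ne v$, its derivative is $\dot\gamma X+\dot\theta1_{\{v>x\}}$. Differentiating the total mass of $\hat{\mathbb P}_x$ gives $\dot\gamma\mu+\dot\theta q=0$. Together with $\dot\theta=\theta+x\dot\gamma$, this yields the first two formulas. The third follows from $q=\bar F(x)e^\theta\mathbb E[e^{-\gamma u}]$. In the fourth, the term $xq\ell$ comes from the jump of $X$ at $x=v$, and the other terms come from the exponent.

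At a critical point, $M=0$, $\dot\gamma=-\gamma$ and $\ddot\theta=-\theta\dot M$. Wald's second identity gives $q\sigma^2=\hat{\mathbb E}_x[X^2]$. Substituting $\dot\mu=-xq\dot M$ in the fourth formula gives (5.7). ∎

Under Assumption 2.1, (5.7) gives $\ell(x_*)>d>0$. Hence $F'(x_*)>0$ and $\beta=\sqrt{\ell(x_*)/d}>1$.

Put $\vartheta=\theta(x)/\theta_*$ and $\varsigma=\sqrt{\theta_*}\,\sigma/x$. To treat fixed load and heavy traffic together, we record the bounds that are needed on $I_\varepsilon$ in terms of one constant $K$.

**(W1)** The quantities $\theta_*,\ \ell,\ |\dot\ell|,\ |\dddot\vartheta|,\ |\ddot M|,\ \varsigma,\ 1/\varsigma,\ |\dot\varsigma|$ are at most $K$, and $\ddot\vartheta\ge1/K$.

**(W2)** Under $\hat{\mathbb P}_x$, the variable $(\Sigma_1-xM)/\sigma$ has fourth moment at most $K$. Its characteristic function has modulus at most $1-(\omega^2\wedge1)/K$ at each $\omega\in\mathbb R$.

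To check these conditions, let $X^\circ$ have the $\hat{\mathbb P}_x$-law of $v-u$ given $v\le x$. Then $\Sigma_1$ is a copy of $u$ minus a geometric sum of copies of $X^\circ$. The number of terms has mean $(1-q)/q$. With variances taken under $\hat{\mathbb P}_x$, this gives

$$q\sigma^2=q\operatorname{Var}u+(1-q)\operatorname{Var}X^\circ+\frac{q(\hat{\mathbb E}_x[u]-xM)^2}{1-q}.\tag{5.8}$$

Suppose that $F'$ is bounded away from zero on a fixed interval to the left of $I_\varepsilon$. Then the tilted law of $v$ given $v\le x$ dominates a fixed multiple of a fixed uniform law. Its characteristic function therefore has modulus at most $1-c(\omega^2\wedge1)$ for some $c>0$. Summing the geometric series gives

$$\big|\hat{\mathbb E}_x[e^{i\omega\Sigma_1}]\big|\le\frac q{q+c(1-q)(\omega^2\wedge1)}.\tag{5.9}$$

For a fixed queue satisfying Assumption 2.1, such an interval exists because $F'(x_*)>0$. Also, $u$ has all moments under $\hat{\mathbb P}_x$, and $M$ and $\sigma$ are $C^2$ near $x_*$. Thus (W1) and (W2) hold for every sufficiently small $\varepsilon$.

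**Lemma 5.5.** *Under Assumption 2.1, (W1) and (W2),*

$$\Pi(x\in I_\varepsilon,\ \theta_*H>h)=\frac\beta he^{-h}\big(1+O(h^{-1/2})\big),\qquad h\ge1,\tag{5.10}$$

*with a constant that depends only on $K$ and $\varepsilon$. Moreover,*

$$\int e^{\theta_*H}1_{\{x_*e^{-\varepsilon}\le x<x_*,\ D\le1/2\}}\,d\Pi=\infty.\tag{5.11}$$

*Proof.* We use the following Edgeworth bound [19, Chapter VI, §3, Theorem 1]. Let $Y$ have mean zero and variance one, and let $F_j$ be the distribution function of the normalized sum of $j$ independent copies of $Y$. Then, for an absolute constant $c$,

$$\sup_t\Big|F_j(t)-\Phi(t)-\frac{\mathbb E[Y^3]}{6\sqrt j}(1-t^2)\phi(t)\Big|\le c\,\frac{\mathbb E[Y^4]}j+c\,j^6\Big(\sup_{|\omega|\ge1/(12\mathbb E|Y|^3)}\big|\mathbb E[e^{i\omega Y}]\big|+\frac1{2j}\Big)^j.$$

Under (W2), the right side is $O(1/j)$.

Let $h_j=\theta_*j\ge1$, and let $J\subseteq[0,1)$ be an interval. After standardization, $\{\Sigma_j/x\in J\}$ corresponds to an interval of length $\theta_*|J|/(\varsigma\sqrt{h_j})$. It lies within distance $\theta_*/(\varsigma\sqrt{h_j})$ of $-\sqrt{h_j}M/\varsigma$. Therefore, uniformly in $J$ and $x\in I_\varepsilon$,

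$$\hat{\mathbb P}_x(\Sigma_j/x\in J)=\frac{\theta_*|J|}{\varsigma\sqrt{h_j}}\,\phi\Big(\frac{\sqrt{h_j}M}\varsigma\Big)+O\Big(\frac{\theta_*}{h_j}\Big).$$

Integration by parts allows us to insert the bounded monotone factor $e^{\theta(x)D}$ with an error of the same order. Substituting $x=x_*e^a$ in (5.5) gives

$$\Pi(x\in I_\varepsilon,j,D\in J)=\int_{-\varepsilon}^\varepsilon\ell\,e^{-h_j\vartheta}\left[\frac{\theta_*}{\varsigma\sqrt{h_j}}\phi\Big(\frac{\sqrt{h_j}M}\varsigma\Big)\int_Je^{\theta_*\vartheta D}dD+O\Big(\frac{\theta_*}{h_j}\Big)\right]da.$$

By (W1), $\vartheta\ge1+a^2/(2K)$. Write $\ell_*$ and $\varsigma_*$ for the values at $x_*$. By (5.7), $\ell_*=d+\varsigma_*^2$, and

$$\vartheta+\frac{M^2}{2\varsigma^2}=1+\frac12\Big(d+\frac{d^2}{\varsigma_*^2}\Big)a^2+O(|a|^3)=1+\frac{d\,\ell_*}{2\varsigma_*^2}a^2+O(|a|^3).$$

The other factors are Lipschitz in $a$. Since $\ell_*/\sqrt{d\,\ell_*}=\beta$, Laplace's method gives

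$$\Pi(x\in I_\varepsilon,j,D\in J)=\frac{\theta_*e^{-h_j}}{h_j}\Big[\beta\int_Je^{\theta_*D}dD+O(h_j^{-1/2})\Big].$$

Now $\theta_*H=h_j-\theta_*D$. Summing over $j$ shows that the left side of (5.10) equals $\beta\int_h^\infty t^{-1}e^{-t}dt+O(h^{-3/2}e^{-h})$, which proves (5.10). Restricting to $a<0$ replaces $\beta$ by $\beta/2$ in the last display. Then (5.11) follows from $\sum_j1/j=\infty$. ∎

We next bound the contribution of other levels. For a cell $(z,z']$, put $G=(v\wedge z'-u)/z$ if $z>0$, and $G=1-u/z'$ if $z=0$. By (5.1), a cluster with level in the cell has $0<H\le\sum_iG_i$. Placing the pivot last, we obtain for $s>0$

$$\int_{z<x\le z'}e^{sH}d\Pi\le\frac{e^{s\sup G}\,\mathbb P(z<v\le z')}{1-\mathbb E[e^{sG}]},\qquad\text{provided }\mathbb E[e^{sG}]<1.\tag{5.12}$$

For a second bound, let $z>0$ and $W_G=\sup_{k\ge0}\sum_{i\le k}G_i$. Spitzer's identity [25] states that

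$$\log\mathbb E[e^{sW_G}]=\sum_{k\ge1}k^{-1}\,\mathbb E\big[e^{s(G_1+\dots+G_k)^+}-1\big].$$

Lundberg's inequality [3] gives $\mathbb P(W_G>t)\le e^{-z\gamma(z')t}$. Hence

$$\int_{z<x\le z'}(e^{sH}-1)\,d\Pi\le-\log\Big(1-\frac{sz'}{z\,\theta(z')}\Big),\qquad\text{provided }sz'<z\,\theta(z').\tag{5.13}$$

**Lemma 5.6.** *Under Assumption 2.1, for every $\varepsilon>0$ there is $s>\theta_*$ with $\int_{x\notin I_\varepsilon}e^{sH}d\Pi<\infty$. Consequently $H(I_\varepsilon^c)+\xi(I_\varepsilon^c)$ has a finite exponential moment of order $s$.*

*Proof.* First take $s=\theta_*+1$. For small $z'$, (5.12) applies to $(0,z']$. For the cells $(z,2z]$ we have $z|e^{sG}-1|\le se^{2s}(v+u)$. By dominated convergence, $z(1-\mathbb E[e^{sG}])\to s\,\mathbb E[u-v]>0$ as $z\to\infty$. The sum of (5.12) over all sufficiently high dyadic cells is thus at most a constant times $\mathbb E[v]$.

The remaining levels lie in a compact set that excludes $x_*$. For each $x$ in this set, choose $s_x\in(\theta_*,\theta(x))$. By convexity, $\mathbb E[e^{s_x(v\wedge x-u)/x}]<1$. By continuity, (5.12) applies with $s=s_x$ to a cell that has $x$ in its interior. Take a finite cover and the smallest exponent used. The last assertion follows from the exponential formula for Poisson processes. ∎

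### 5.3 Tails of Poisson Sums

The next lemma uses the size biasing argument familiar from logarithmic combinatorial structures [2]. It applies in particular to constant sequences.

**Lemma 5.7.** *Let $Y_r$ be the sum of the points of a Poisson process on $(0,\infty)$ with intensity $\nu_r$. Suppose that $\sup_r\mathbb E[Y_r]<\infty$, $Y_r\Rightarrow Y$, $\beta_r\to\beta_\infty\in(0,\infty)$, and*
$$\nu_r(h,\infty)=\beta_rh^{-1}e^{-h}\big(1+O(h^{-1/2})\big)$$
*uniformly in $r$ and $h\ge1$. Then $A=\lim_{s\downarrow0}s^{\beta_\infty}\mathbb E[e^{(1-s)Y}]$ exists in $(0,\infty)$. Whenever $t_r\to\infty$,*
$$\mathbb P(Y_r>t_r)\sim\frac A{\Gamma(\beta_\infty)}\,t_r^{\beta_r-1}e^{-t_r}.$$

*Proof.* For $0<s\le1$, put
$$\mathcal L_r(s):=\log\big(s^{\beta_r}\mathbb E[e^{(1-s)Y_r}]\big)=\beta_r\log s+(1-s)\int_0^\infty e^{(1-s)h}\nu_r(h,\infty)\,dh.$$
Write $e^h\nu_r(h,\infty)=\beta_rh^{-1}1_{\{h\ge1\}}+e_r(h)$. Then $\int_0^1|e_r|\le e\,\mathbb E[Y_r]$, and $e_r(h)=O(h^{-3/2})$ for $h\ge1$. The function $\log s+(1-s)\int_1^\infty e^{-sh}dh/h$ extends continuously to $[0,1]$. So the $\mathcal L_r$ extend to a uniformly bounded, equicontinuous family on $[0,1]$.

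Boundedness gives uniform integrability, so $\mathbb E[e^{(1-s)Y_r}]\to\mathbb E[e^{(1-s)Y}]$ for each $s\in(0,1]$. It follows that $A$ exists, and that $\mathcal L_r(s_r)\to\log A$ whenever $s_r\to0$.

Let $\pi_r(dy)=e^y\mathbb P(Y_r\in dy)$. We have shown that $t_r^{-\beta_r}\int e^{-sy/t_r}\pi_r(dy)\to As^{-\beta_\infty}$ for every $s>0$. The continuity theorem for Laplace transforms of measures [8, XIII.1] gives

$$t_r^{-\beta_r}\pi_r[0,at_r]\to\frac{Aa^{\beta_\infty}}{\Gamma(\beta_\infty+1)},\qquad a>0.\tag{5.14}$$

By Mecke's formula, $\mathbb E[Y_r;Y_r>t]=\int h\,\mathbb P(Y_r+h>t)\,\nu_r(dh)$. Equivalently,
$$e^t\,\mathbb E[Y_r;Y_r>t]=\int k_r(t-y)\,\pi_r(dy),\qquad k_r(a)=e^a\int_{h>a}h\,\nu_r(dh).$$
The functions $k_r$ are uniformly bounded. They equal $\beta_r+O(a^{-1/2})$ for $a\ge1$, and $e^a\mathbb E[Y_r]$ for $a\le0$.

Take $t=t_r$ and split the integral at $(1\pm\delta)t_r$. The upper part is $O\big(e^{-\delta t_r}\int e^{-y/t_r}\pi_r(dy)\big)=o(t_r^{\beta_r})$. Apply (5.14) to the other two parts and let $\delta\downarrow0$. This gives
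$$\mathbb E[Y_r;Y_r>t_r]\sim At_r^{\beta_r}e^{-t_r}/\Gamma(\beta_\infty).$$
The same formula at $(1+\delta)t_r$ shows that values beyond that point are negligible. Hence $\mathbb E[Y_r;Y_r>t_r]\sim t_r\mathbb P(Y_r>t_r)$. ∎

### 5.4 Proof of Theorem 3.1

Assumption 2.1 is in force in this section and the next. Put $g(t)=(1\vee t)^{\beta-1}e^{-\theta_*t}$. For $n\ge1$ and $t\in\mathbb R$,

$$\frac{g(n-t)}{g(n)}\le(1+|t|)^{\beta-1}e^{\theta_*t},\qquad \lim_{n\to\infty}\frac{g(n-t)}{g(n)}=e^{\theta_*t}.\tag{5.15}$$

By Lemmas 5.5 and 5.7, for each small $\varepsilon$ there is $C_\varepsilon\in(0,\infty)$ such that

$$\mathbb P(H(I_\varepsilon)>t)\sim\mathbb P(H(I_\varepsilon)\ge t)\sim C_\varepsilon g(t)\qquad\text{as }t\to\infty.\tag{5.16}$$

In particular, both probabilities are $O(g(t))$ on all of $\mathbb R$.

**Proposition 5.8.** *Let $0<z<x_*$. Let $\chi$ be a random lift and $E$ an event, jointly independent of the clusters of level at least $z$. Suppose that $\mathbb E[e^{s\chi(0)}]<\infty$ for some $s>\theta_*$. Then*
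$$\mathbb P\big(\chi(N(z))>n,\ E\big)/g(n)$$
*has a finite limit as $n\to\infty$ through the integers. The limit is positive if $\mathbb P(E)>0$.*

*Proof.* Write $I_\varepsilon=[x_-,x_+)$, with $\varepsilon$ so small that $z<x_-$ and (5.16) holds. Put
$$\chi'=\chi\circ\Psi_{z,x_-},\qquad t_0=\inf\{t:\chi'(t)>0\},\qquad V=N(x_+)-t_0.$$
Since $\chi'$ is a lift, $t_0$ is finite and $-t_0\le\chi'(0)+1$. Thus $V\le N(x_+)+\Psi_{z,x_-}(0)+\chi(0)+2$. The three random terms are independent. By (5.3), Lemma 5.6 and the hypothesis, $V$ has a finite exponential moment of some order above $\theta_*$. Also, $(V,E)$ is independent of $H(I_\varepsilon)$.

For integer $n$, the inequality $\chi(N(z))>n$ is equivalent to $\chi'(N(x_-)-n)>0$. By (5.3), $0\le N(x_-)-N(x_+)-H(I_\varepsilon)\le2\varepsilon$. Therefore
$$\{H(I_\varepsilon)+V>n\}\subseteq\{\chi(N(z))>n\}\subseteq\{H(I_\varepsilon)+V\ge n-2\varepsilon\}.$$
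Now use (5.15), (5.16) and dominated convergence. The lower and upper limits of the ratio in the statement both lie between $C_\varepsilon\mathbb E[e^{\theta_*V};E]$ and $e^{2\theta_*\varepsilon}$ times this number. These limits do not depend on $\varepsilon$, which is arbitrarily small. ∎

*Proof of Theorem 3.1.* We saw after Lemma 5.4 that $\beta>1$. The rest of (i) is Proposition 5.8 with $\chi=\Psi_{0,z}$, which has the required moment by (5.3) and Lemma 5.6.

For (ii), write $\mathbb P_n=\mathbb P(\cdot\mid Q_*>n)$ and fix a small $\varepsilon$. We make three observations.

First, $Q_*-n$ is tight under $\mathbb P_n$, by (i).

Second, the total number of clusters is Poisson under $\mathbb P$. The probability that it exceeds $\delta n$ decays faster than exponentially, so this number is $o(n)$ in $\mathbb P_n$-probability.

Third, let $V'=H(I_\varepsilon^c)+\xi(I_\varepsilon^c)+1+2\varepsilon$. By (5.4), (5.15) and (5.16), the $\mathbb P_n$-law of the clusters outside $I_\varepsilon$ has a density with respect to their $\mathbb P$-law that is $O((1+V')^{\beta-1}e^{\theta_*V'})$. This bound is integrable and does not depend on $n$. So the number of jobs and the work in these clusters are tight under $\mathbb P_n$.

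By Lemma 5.1, $\mathcal Q_*$ contains every large job of every cluster, and at most one further job per cluster. Thus, apart from $o(n)$ jobs, it consists of the $n+o(n)$ large jobs of the clusters in $I_\varepsilon$. The event $\{Q_*>n\}$ depends only on the triples $(x,j,D)$. Given these triples, Lemma 5.3 shows that those jobs are independent with laws $\mathbb P(v\in\cdot\mid v>x)$, $x\in I_\varepsilon$. As $\varepsilon\downarrow0$, these laws approach $\mathbb P(v\in\cdot\mid v>x_*)$ uniformly in total variation. Chebyshev's inequality for bounded test functions now gives (ii). ∎

The conditional mean of the work contributed by the clusters in $I_\varepsilon$ is at most $x_+\xi(I_\varepsilon)+Q_*\mathbb E[v]/\bar F(x_+)$, where $x_+=x_*e^\varepsilon$. The same argument therefore shows that

$$\text{the total work in }\mathcal Q_*,\text{ divided by }n,\text{ is tight under }\mathbb P_n.\tag{5.17}$$

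### 5.5 Proof of Theorem 3.3

Run the chain from $\mathcal Q_0=\mathcal Q_*$ with input independent of $\xi$. Let $R$ be the first $k\ge1$ with $Q_k=0$. Following the last exceedance method of extreme value theory [17], we show that

$$\eta:=\lim_{n\to\infty}\mathbb P_n(Q_k\le n\text{ for }1\le k\le R)\quad\text{exists and is positive}.\tag{5.18}$$

*Step 1: At an overflow there is ample work below $x_*$.* Fix $L\ge1$. For $z<x_*$, let $E_z$ be the event that the sum of $y$ over the clusters of level below $z$ exceeds $U_L$. We claim that

$$\lim_{z\uparrow x_*}\limsup_{n\to\infty}\mathbb P_n(E_z^c)=0.\tag{5.19}$$

Take $z>x_*/2$, and put $J=[x_*/2,z)$ and $Q^\circ=\Psi_{0,x_*/2}(N(z))$. The variable $Q^\circ$ is independent of the clusters in $J$. By Proposition 5.8, its tail is asymptotic to a positive multiple of $g(n)$. Since $\log2<1$, (5.3) gives
$$Q^\circ+\lfloor H(J)\rfloor\le Q_*\le Q^\circ+\lfloor H(J)\rfloor+2.$$
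Let $E$ be any event determined by the clusters in $J$. By (5.15), Lemma 5.6 and dominated convergence,
$$\limsup_{n\to\infty}\mathbb P_n(E)\le e^{3\theta_*}\,\frac{\mathbb E[e^{\theta_*H(J)};E]}{\mathbb E[e^{\theta_*H(J)}]}.$$
The last ratio is the probability of $E$ for a Poisson process with intensity $e^{\theta_*H}\Pi$ on $J$. By (5.11), the mean number of its clusters with $y\ge x_*/4$ tends to infinity as $z\uparrow x_*$. Since $U_L$ is independent of $\xi$, (5.19) follows.

*Step 2: Finite horizons.* For $0\le k\le L$ and $t\in\mathbb R$, start a queue with a single job of size $z\{t\}$, or with none if $\{t\}=0$. Feed it the clusters of level below $z$ and then the first $k$ input pairs. Let $\chi_k(t)$ be $\lfloor t\rfloor$ plus the resulting number of jobs.

By optimality, this number is nondecreasing in the size of the initial job, and it exceeds its value with no initial job by at most one. So $\chi_k$ is a lift. It also satisfies $\chi_k(0)\le\Psi_{0,z}(0)+k$.

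On $E_z$, the jobs of $\mathcal Q_*$ that are smaller than $z$ carry more work than $U_L$. No job of size at least $z$ is then served before time $U_L$. Hence $R>L$ and $Q_k=\chi_k(N(z))$ for $0\le k\le L$.

Apply Proposition 5.8 with the event $E_z$ to the lifts $\max_{0\le k\le L}\chi_k$ and $\max_{1\le k\le L}\chi_k$, and subtract. This shows that $\mathbb P_n(Q_1,\dots,Q_L\le n,\ E_z)$ converges. By (5.19),

$$\lim_{n\to\infty}\mathbb P_n(Q_1,\dots,Q_L\le n)\text{ exists},\qquad \mathbb P_n(R\le L)\to0.\tag{5.20}$$

*Step 3: Late returns.* We claim that

$$\lim_{L\to\infty}\limsup_{n\to\infty}\mathbb P_n(Q_k>n\text{ for some }L<k\le R)=0.\tag{5.21}$$

Let $Q'_k$ be the queue length of an initially empty SRPT queue with the same input. Optimality gives $Q'_k\le Q_k$. By stationarity, Theorem 3.1 and the Borel–Cantelli lemma, $Q'_k\le k^{1/3}$ for all large $k$ almost surely. With $\delta=\mathbb E[u-v]/2$, we also have $-S_k(\infty)\ge\delta k$ for all large $k$. These events depend only on the input, whose law is unchanged under $\mathbb P_n$.

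Since $F'(x_*)>0$, Theorem 3.1 (ii) provides $c>0$ such that, with $\mathbb P_n$-probability tending to one, at least $cn$ initial jobs have size at most $2x_*$. By (5.17) and the law of large numbers, $\mathbb P_n(R\le n^2)\to1$.

Compare SRPT with the schedule that serves new jobs by SRPT and serves initial jobs, smallest first, only when no new job is present. By time $U_k$, at least $-S_k(\infty)$ units of time are available for the initial jobs. On the events just described, optimality gives
$$Q_k\le Q_0+k^{1/3}-\min\{cn,\lfloor\delta k/(2x_*)\rfloor\}.$$
If $Q_0\le n+L^{1/3}$ and $L$ and $n$ are large, the right side is at most $n$ for all $L<k\le n^2$. Since $Q_0-n$ is tight, (5.21) follows.

*Step 4: Conclusion.* By (5.20) and (5.21), the limit in (5.18) exists. Call an index $k$ *last* if $Q_k>n$ and the chain does not exceed $n$ again before it next empties. The probability in (5.18) equals $\mathbb P(0\text{ is last})/\mathbb P(Q_*>n)$.

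For a suitable $L$ and all large $n$, (5.20) and (5.21) show that one of $0,\dots,L$ is last with $\mathbb P_n$-probability at least $1/2$. By stationarity, $\mathbb P(Q_*>n)\le2(L+1)\mathbb P(0\text{ is last})$. Thus $\eta>0$.

Let $m$ be the mean number of jobs in a regeneration cycle, so that a cycle has mean duration $m/\lambda$. Let $p_n$ be the probability that some arrival in a cycle finds more than $n$ jobs. Such a cycle contains exactly one last index. Hence
$$p_n/m=\mathbb P(0\text{ is last})\sim\eta\,\mathbb P(Q_*>n).$$

The time $T_n$ is that of the first arrival that finds more than $n-1$ jobs. We use the rare event theorem for regenerative processes [3, Section VI.4]. It states that, for decreasing cycle events with probabilities $\pi\to0$ and cycles of finite mean duration $\bar t$, the time of first occurrence multiplied by $\pi/\bar t$ converges in distribution to a unit exponential, and its mean converges to one. Since $\lambda p_{n-1}/m\sim C_1g(n)$, this proves (i).

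For (ii), note that $\mathbb P(Q^{\max}(t)\le n)=\mathbb P(T_n>t)$. By (i), this differs from $e^{-C_1tg(n)}$ by $o(1)$ as $n\to\infty$, uniformly in $t$. For each fixed $n$, both quantities tend to zero as $t\to\infty$. This proves the uniform limit, and tightness follows by substitution. ∎

### 5.6 Proof of Theorem 4.1

By Groeneboom's theorem [10], the slopes $\nu_i$ and durations $l_i$ of the faces of the least concave majorant of $\tilde\sigma B$ on $[0,\infty)$ form a Poisson process on $(0,\infty)^2$ with intensity
$$(\tilde\sigma\sqrt l)^{-1}\phi(\nu\sqrt l/\tilde\sigma)\,d\nu\,dl.$$
The supremum in (4.1) is unchanged when $\tilde\sigma B$ is replaced by its majorant. Therefore $\widetilde M_*(a)=\sum_il_i(\nu_i-\kappa-\tilde\lambda a^{-p})^+$. Integrating in $a$ gives
$$\widetilde Z_*=\sum_{\nu_i>\kappa}l_i\,h(\nu_i),\qquad h(\nu)=\frac p{p+1}\tilde\lambda^{-1/p}(\nu-\kappa)^{1+1/p}.$$
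Put $\nu=\kappa t/t_p$. Then $2\tilde\sigma^2\tilde\theta h(\nu)=(\kappa/t_p)^2k_p(t)$. Hence $\tilde\theta\widetilde Z_*$ is the sum of the points of a Poisson process on $(0,\infty)$ with density
$$\varrho(y)=\int_{t_p}^\infty\frac{e^{-yt^2/k_p(t)}}{\sqrt{\pi yk_p(t)}}\,dt.$$
Its total mass is $\int_{t_p}^\infty dt/t=\infty$, so the law of $\widetilde Z_*$ is infinitely divisible and has no atoms.

The function $t^2/k_p(t)$ diverges like a power at both ends of $(t_p,\infty)$. Its unique minimum equals one and is attained at $t=1$, where its second derivative is $2/\tilde\beta^2$. Integrating $(e^{sy}-1)\varrho(y)$ therefore gives (4.2) for $s<1$. Laplace's method gives $\varrho(y)=\tilde\beta y^{-1}e^{-y}(1+O(1/y))$. Lemma 5.7 completes the proof. ∎

### 5.7 Proof of Theorem 4.3

We omit the superscript $r$ where convenient, and all bounds are uniform in large $r$. By (H1), $\bar F$ is regularly varying with index $-(p+1)$. We use Karamata's theorem and Potter's bounds [5] freely. In particular, $c=c^r$ is regularly varying with index $1/p$, so $c\log r/r\to0$.

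Put $s_0^2=\tilde\sigma^2/\tilde\lambda$ and $\delta_r(x)=\mathbb E[u-v\wedge x]$. Locally uniformly in $a>0$,

$$rca\,\bar F(ca)\to\frac{p\,a^{-p}}{p+1},\qquad r\delta_r(ca)\to\Delta(a):=\frac\kappa{\tilde\lambda}+\frac{a^{-p}}{p+1}.\tag{5.22}$$

*Step 1: The critical job size.* For fixed $b>0$, the exponent $b(v\wedge ca-u)/r$ is at most $bca/r\to0$. Taylor's formula and dominated convergence give
$$r^2\big(\mathbb E[e^{b(v\wedge ca-u)/r}]-1\big)\to-b\Delta(a)+b^2s_0^2/2.$$
It follows that, locally uniformly in $a$,

$$r\gamma(ca)\to2\Delta(a)/s_0^2,\qquad (r/c)\,\theta(ca)\to2a\Delta(a)/s_0^2.\tag{5.23}$$

The last function has its unique minimum $\tilde\theta$ at $\tilde x$.

Choose $x_0$ with $\mathbb E[e^{1-u^\circ/x_0}]<1$. Then $\theta(x)\ge1$ for $x\le x_0$. For every $x$, the inequality $e^t\le1+t+t^2$, valid for $t\le1$, gives

$$\theta(x)\ge\min\{1,\,x\delta_r(x)/K_0\},\tag{5.24}$$

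where $K_0$ is an upper bound for $\mathbb E[v^2+u^2]$.

On $[x_0,ac]$ we have $x\delta_r(x)\ge x\mathbb E[(v-x)^+]$. The infimum of the right side over this interval is asymptotic to $a^{1-p}c/((p+1)r)$. On $[c/a,\infty)$ we have $x\delta_r(x)\ge(c/a)\mathbb E[u-v]\sim\kappa c/(\tilde\lambda ar)$. Take $a$ small and use (5.23). We conclude that $\theta(\cdot)$ attains its minimum, that $r\theta_*/c\to\tilde\theta$, and that all minimizers are $c(\tilde x+o(1))$.

At any critical point $x=c(\tilde x+o(1))$, we have $q\sim\bar F(x)$ and $\hat{\mathbb E}_x[X^2]\to s_0^2$. Since $\Delta(\tilde x)=p\tilde x^{-p}/(p+1)$, equations (5.7), (5.22) and (5.23) give
$$d=\ell(x)-\frac{\gamma\,\hat{\mathbb E}_x[X^2]}{xq}\to(p+1)-2=p-1>0.$$
Two distinct minimizers would enclose a critical point with $d\le0$. So Assumption 2.1 holds for large $r$, and $\beta^r\to\tilde\beta$. The same estimates show that for each $\varepsilon>0$ there is $\varepsilon_1>0$ with

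$$\theta(x)\ge(1+\varepsilon_1)\theta_*\qquad\text{whenever }|\log(x/x_*)|\ge\varepsilon.\tag{5.25}$$

*Step 2: Conditions (W1) and (W2) hold uniformly.* We work on $|\log(x/x_*)|\le1$. There $r\gamma\asymp1$, $rxq\asymp1$, $\theta\to0$ and $x^2q\to0$. Taylor's formula gives $r\hat{\mathbb E}_x[v\wedge x-u]=r\delta_r(x)+o(1)$, so $1-M\asymp1$.

Call a function *regular* if it and its derivative in $\log x$ are uniformly bounded on this interval. By (H1), $\ell$ is regular. By (5.6), so are $r\gamma$, $\vartheta$ and $rxq$. The moments $\hat{\mathbb E}_x[v^k;v\le x]$ and $\hat{\mathbb E}_x[u^k]$ are regular for $k\le2$, because their derivatives are
$$O\Big(x^kq\ell+\gamma\big(1+\hat{\mathbb E}_x[v^{k+1};v\le x]+\hat{\mathbb E}_x[u^{k+1}]\big)\Big)=O(1).$$
Here we used that $\gamma v\le\theta$ on $\{v\le x\}$.

The last formula in (5.6) now shows that $r\dot\mu$ is bounded. So $M=-r\mu/(rxq)$ is regular. Returning to (5.6), we see that $r\dot\gamma$, $\dot\vartheta$, $\dot q/q$ and $r\dot\mu$ are regular. Hence $\ddot M$ and $\dddot\vartheta$ are bounded.

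By (5.8), $q\sigma^2$ is regular and tends to $s_0^2$. Thus $\varsigma^2=q\sigma^2\cdot r\gamma/(\vartheta\,rxq)$ is regular and bounded away from zero. Since $\ddot\vartheta(x_*)=d\to p-1$, condition (W1) holds for some fixed $K$ and $\varepsilon$. We keep this $\varepsilon$ below.

For (W2), note that $\hat{\mathbb E}_x[X^\circ]=O(xq)$, $\hat{\mathbb E}_x[(X^\circ)^2]=O(1)$ and $\hat{\mathbb E}_x[(X^\circ)^4]=O(x^2)$. Expanding the geometric sum gives
$$\hat{\mathbb E}_x[\Sigma_1^4]=O(1+q^{-1}x^2+q^{-2}+x^4)=O(\sigma^4).$$
By (H1), $F'$ is bounded away from zero on some fixed interval. The bound on the characteristic function then follows from (5.9) and $q\sigma^2\asymp1$. Thus (5.10) holds uniformly in $r$.

*Step 3: The other levels.* Chebyshev's inequality gives $\mathbb P(S_k(\infty)>0)=O(1\wedge(r^2/k))$. The total mass $|\Pi|$ is therefore $O(\log r)$, and

$$\theta_*|\Pi|\to0.\tag{5.26}$$

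Let $s=(1+\varepsilon_1/2)\theta_*$. Choose $b>1$ such that $\varepsilon/\log b$ is an integer and $b(1+\varepsilon_1/2)<1+\varepsilon_1$. Use cells $(z,z']$ with endpoints $x_*b^k$, $k\in\mathbb Z$. We bound $\int(e^{sH}-1)\,d\Pi$ over three ranges of levels outside $I_\varepsilon$.

On $(0,x_0]$, (5.12) shows that even $\int e^Hd\Pi$ is bounded.

Each cell outside $I_\varepsilon$ that meets $(x_0,r^2]$ contributes $O(s/\theta(z'))$, by (5.13) and (5.25). By (5.24), this is $O(s+s/(z'\delta_r(z')))$. There are $O(\log r)$ such cells, and the sum of $1/(z'\delta_r(z'))$ over them is $O(r/c)$. To see the latter, use $\delta_r(z')\ge\mathbb E[(v-z')^+]$ for $z'\le c$, and $\delta_r(z')\ge\mathbb E[u-v]$ for $z'>c$. The total contribution is $O(1)$.

For cells with $z\ge r^2$, we have $1-\mathbb E[e^{sG}]\ge s\delta_r(z')/z-K_0s^2/z^2$. This is at least a positive constant times $s/(rz)$. By (5.12), these cells contribute $O((r/s)\mathbb E[v;v>r^2])=o(1)$ in total.

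Together with (5.26), these bounds give

$$\int_{x\notin I_\varepsilon}\big(e^{s(H+1)}-1\big)\,d\Pi=O(1).\tag{5.27}$$

*Step 4: Weak convergence.* Put $Y_r^-=\theta_*H((0,\infty))$ and $Y_r^+=Y_r^-+\theta_*\xi(I_\varepsilon^c)$. By (5.1) and (5.2), $Y_r^-$ is distributed as $\theta_*\int_0^\infty W(z)z^{-2}dz$.

The variance of $v1_{\{v>ca\}}$ tends to zero. Donsker's theorem therefore gives, jointly for finitely many $a>0$ and with a single Brownian motion,
$$r^{-1}S_{\lfloor\tilde\lambda r^2t\rfloor}(ca)\Rightarrow\tilde\sigma B_t-(\kappa+\tilde\lambda a^{-p})t.$$
By Kolmogorov's inequality on dyadic intervals, the left side is positive at some $t\ge T$ with probability $O(1/T)$. So the finite dimensional distributions of $W(ca)/r$ converge to those of $\widetilde M_*(a)$. Both processes are nondecreasing in $a$. Upper and lower Riemann sums then give convergence of their integrals against $a^{-2}da$ over compact subintervals of $(0,\infty)$.

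Kingman's bound [3] states that the mean supremum of a random walk with negative drift is at most the step variance divided by twice the absolute drift. It gives $\mathbb E[W(z)]=O(1/\delta_r(z))$. Hence, for $0<a\le1$,
$$\limsup_{r\to\infty}\ \theta_*\int_{[x_0,ac]\cup[c/a,\infty)}\frac{\mathbb E[W(z)]}{z^2}\,dz=O(a^{p-1}+a).$$
The integral of $\mathbb E[W(z)]z^{-2}$ over $(0,x_0)$ is at most $\int_{x\le x_0}H\,d\Pi=O(1)$. Thus $Y_r^-\Rightarrow\tilde\theta\widetilde Z_*$, and the means of $Y_r^-$ are bounded. By (5.26), the same holds for $Y_r^+$. By (5.4),

$$Y_r^-\le\theta_*Q_*\le Y_r^++(1+2\varepsilon)\theta_*.\tag{5.28}$$

Since $r\theta_*/c\to\tilde\theta$ and $\theta_*\to0$, this proves that $(c/r)Q_*\Rightarrow\widetilde Z_*$.

*Step 5: Uniformity.* It suffices to prove that the ratio in (4.3) tends to one along sequences $n_r$ for which $t_r=\theta_*^rn_r$ is either bounded or tends to infinity.

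In the bounded case, this follows from Step 4, because $\widetilde Z_*$ has a continuous law with unbounded support.

Suppose that $t_r\to\infty$. Both $Y_r^-$ and $Y_r^+$ are Poisson sums. By Step 2, the levels in $I_\varepsilon$ contribute $\beta^rh^{-1}e^{-h}(1+O(h^{-1/2}))$ to the tails of their intensities, uniformly for $h\ge1$. By (5.27), the other levels contribute $O(e^{-(1+\varepsilon_1/2)h})$. Lemma 5.7 therefore applies to both sequences, with $A=A_p$. By (5.28),
$$\mathbb P(Q_*^r>n_r)\sim\frac{A_p}{\Gamma(\tilde\beta)}\,t_r^{\beta^r-1}e^{-t_r}.$$
By Theorem 4.1, the denominator in (4.3) has the same asymptotics. ∎
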